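# Donor Selection for Learning Mixtures of Markov Chains and Bayesian Networks with Nearly Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of a fixed number of Markov chains of length $d$ over a fixed alphabet can be learned to total variation error $\varepsilon$ from $\tilde O(d/\varepsilon^2)$ samples by exhaustive search. We show that polynomial time suffices when the transition probabilities are bounded away from zero. No separation, rank or minimum-weight condition is needed, and the output is again a mixture of Markov chains. The result extends to Bayesian networks of bounded total influence on any known graph of bounded degree. The algorithm resembles donor selection in synthetic control: it regresses only within selected parts of the data, where the signal has low rank and the noise is independent. We also show that positivity cannot be dropped. If noisy XOR is hard, polynomial-time learning of unrestricted mixtures of $k=2^t\ge 8$ chains requires $d^{t/2-o(1)}$ samples.

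## 1 Introduction

Mixtures of Markov chains and of Bayesian networks describe populations in which an unobserved type governs how the observed variables depend on each other. With $k$ types, $d$ variables and bounded table sizes, there are $O(kd)$ parameters. Hypothesis selection over a cover therefore learns the distribution from $\tilde O(kd/\varepsilon^2)$ samples (Devroye and Lugosi, 2001), but it takes time exponential in $d$.

Can this sample size be attained in polynomial time for fixed $k$, when the components may overlap arbitrarily? For Gaussian location mixtures, Doss et al. (2023) posed this as an open problem, and He and Cheng (2026) solved it. There the data matrix is a low-rank signal plus independent noise. Dependence between coordinates destroys this structure, since a correlation may come from the hidden type or from the dynamics. To our knowledge, the question has remained open for Markov chains.

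Our approach resembles ClusterSC (Rho et al., 2025), which selects a subgroup of donors before applying singular value thresholding and regression. Its key observation is that a well-chosen submatrix can have much better low-rank structure than the whole matrix. We select by Markov blankets. Among samples that agree on the blankets of some distant variables, those variables form a rank-$k$ signal plus independent noise. The selection depends on the hidden type, but synthetic control weights balance all types simultaneously and so are unaffected by it.

We give two results. The first is a proper, polynomial-time learner that uses $\tilde O(d/\varepsilon^2)$ samples. It covers Markov chains with positive transitions and a class of Bayesian networks of unbounded treewidth. The second is a reduction showing that, under a standard hardness hypothesis, no such learner exists for chains with unrestricted transitions.

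Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 gives the algorithm. Section 5 proves the upper bound and Section 6 the hardness result.

## 2 Methods for Learning Mixtures

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the $L_1$ norm of a signed measure. The orthogonal projection onto a subspace $U$ is $\Pi_U$. A subscript $S$ on a vector or subspace sets the coordinates outside $S$ to zero. For a function $f$ on $[b]^d$, let $\partial_jf$ be the largest value of $\|f(x)-f(x')\|$ over $x,x'$ that differ only at $j$. Samples are used in independent batches of size $n$, and $L=\log n$.

**Independent coordinates.** Feldman, O'Donnell and Servedio (2008) learn mixtures of binary product distributions without separation in time $(d/\varepsilon)^{O(k^3)}$. Chen and Moitra (2019) reduce the exponent to $O(k^2)$. Our first step follows their strategy of guessing a few spanning coordinates. For spherical Gaussians, Acharya et al. (2014) combine a spectral projection with enumeration and use $\tilde O_k(d/\varepsilon^4)$ samples. He and Cheng (2026) reach $d/\varepsilon^2$ for Gaussian location mixtures.

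**Dependent coordinates.** Gupta, Kumar and Vassilvitskii (2016) recover mixtures of chains under rank conditions, and Kausik, Tan and Tewari (2023) do so under separation and mixing conditions. Both study time-homogeneous chains on many states, whereas our chains have a fixed alphabet and time-varying transitions. The closest work on networks is by Gordon et al. (2023). They reduce a mixture on a known bounded-degree graph to product mixtures by conditioning on Markov blankets, and identify its parameters under separation. We borrow that conditioning.

**Synthetic control and other tools.** Synthetic control expresses a target as a linear combination of donors. Fitting the weights against a second set of units, used as instruments, is the proximal approach of Shi et al. (2021). We also use cross-moments of independent blocks (Chaudhuri and Rao, 2008), descent within spectral subspaces (Li and Liang, 2018), backward policy search (Bagnell et al., 2003), and the idea of Le Cam's one-step estimator.

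## 3 Problem Setup

### 3.1 Model

Let $G$ be a known directed acyclic graph on $[d]$, numbered in topological order. The *family* of $j$ is $\{j\}\cup\mathrm{pa}(j)$. The moral graph joins nodes that share a family. The neighbors $N(j)$ of $j$ in that graph form its Markov blanket, and we assume $|N(j)|\le\Delta$ for some $\Delta\ge1$. We observe independent samples from

$$P=\sum_{c=1}^k w_cP_c,\qquad P_c(x)=\prod_{j=1}^d p_{cj}(x_j\mid x_{\mathrm{pa}(j)}),\qquad x\in[b]^d .$$

The *influence matrix* $A$ of a network is defined as follows. For $i\in\mathrm{pa}(j)$, the entry $A(i,j)$ is the largest total variation distance between two conditional laws of $X_j$ whose parent values differ only at $i$. All other entries are zero. We assume that every component satisfies:

- **(A1) Positivity.** All table entries $p_{cj}(s\mid\pi)$ are at least $\gamma>0$.
- **(A2) Bounded total influence.** $\|(I-A_c)^{-1}\|\le\Lambda$.

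Condition (A2) follows from the Dobrushin-type condition $\|A_c\|\le1-1/\Lambda$. For Markov chains, (A1) gives $\|A_c\|\le 1-b\gamma$, so (A2) holds automatically with $\Lambda=1/(b\gamma)$.

The learner knows $k,b,\Delta,\gamma,\Lambda$. Constants $C$, and those hidden in $O(\cdot)$, depend only on $k,b,\Delta,\gamma$ and may change between lines. Running time counts arithmetic operations.

Fix an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{b-1}$ for the uniform law on $[b]$. Let $T(x)$ list the products $\prod_i\phi_{\alpha_i}(x_i)$ over all nonzero $\alpha$ supported within a family. Then $\|T\|^2\le Cd$. Every positive network on $G$ has log-density $\langle\theta,T\rangle+\text{const}$ for a unique *natural parameter* $\theta$. Let $\theta_c$ be the natural parameter of $P_c$, and let $\mu_c=\mathbb E_{P_c}T$.

### 3.2 Existence of Low-Rank Subgroups

**Definition 3.1 (Masked panel).** A masked panel has weights $w$, profiles $g_1,\dots,g_k\in[0,1]^D$ and overlap $\lambda\in(0,1]$. A sample draws $c\sim w$ and then a mask $M\subseteq[D]$. The law of the mask is arbitrary, subject to
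$$\Pr(S\subseteq M\mid c)\ge\lambda^{|S|}\quad\text{for all }S\subseteq[D].$$
Given $(c,M)$, the outcomes $Y_a$, $a\in M$, are independent Bernoulli$(g_{ca})$. Only $M$ and these outcomes are observed.

Define the *blanket conditionals* $g_c(j,z,s)=P_c(X_j=s\mid X_{N(j)}=z)$. By Bayes' rule they are at least $\gamma_0=\gamma^{\Delta+1}$. Color the nodes greedily with $\Delta^2+1$ colors, so that nodes of the same color are at distance at least three in the moral graph.

**Lemma 3.2.** The blanket conditionals are the profile entries of $O(1)$ masked panels with $D\le d$ and $\lambda=\gamma^\Delta$. A sample from $P$ gives a sample from each panel.

*Proof.* Take one panel for each color, string $y\in[b]^\Delta$ and symbol $s$. Its columns are the nodes of that color. Put $j\in M$ if $X_{N(j)}$ equals the first $|N(j)|$ symbols of $y$, and let $Y_j=\mathbf 1[X_j=s]$.

Given $c$ and the variables of all other colors, $M$ is determined, and the remaining variables are independent with their blanket conditionals. The blankets are disjoint, so $S\subseteq M$ prescribes the values of at most $\Delta|S|$ variables. Revealing variables in topological order shows that this has probability at least $\gamma^{\Delta|S|}$. ∎

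## 4 Donor Selection Algorithm

The learner builds a polynomial-size list of mixtures and then selects one. To *guess* a quantity means to branch over all its possible values. Branches that become undefined or exceed the time bound are discarded.

Algorithms 1 and 2 operate on one panel. The first gives an entrywise estimate of the profiles.

> **Algorithm 1: Synthetic control on selected samples**
>
> 1. Guess disjoint sets $H$ (donors) and $H'$ (instruments), each of size at most $k$. Guess $g^0_{ch}\in\{0,1/n,\dots,1\}$ for all $c$ and all $h\in H\cup H'$.
> 2. For each other target $a$, select the samples of one batch with $H\cup H'\cup\{a\}\subseteq M$, and compute
> $$\hat\alpha\in\arg\min_{\alpha\in[-1,1]^H}\ \max_{h'\in H'}\Big|\frac1n\sum_{\text{selected}}\Big(Y_a-\sum_{h\in H}\alpha_hY_h\Big)Y_{h'}\Big| .$$
> 3. Set $g^0_{ca}=\sum_{h\in H}\hat\alpha_hg^0_{ch}$, clipped to $[0,1]$.

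Algorithm 2 reduces the error summed over coordinates. Its parameters are
$$\kappa=\lambda^{k+1},\quad m=\lceil32k/\kappa^2\rceil,\quad \beta=\frac{\kappa^2}{64k},\quad \omega=\frac{\beta}{4k},\quad \Phi_t=(1-\omega)^tkD,$$
together with $\sigma=C\sqrt{L/n}$ and $\Phi_*=CL^{3/2}\sqrt{D/n}$. The constant in $\Phi_*$ is chosen after the one in $\sigma$.

> **Algorithm 2: Spectral refinement**
>
> Guess $v_1,\dots,v_k\in\{1/n,2/n,\dots,1\}$. Define the boxes
> $$\mathcal B_c=\{y\in[0,1]^D: v_c(y_a-g^0_{ca})^2\le\sigma\text{ for all }a\}.$$
> Start from $\hat g=g^0$. For $t=0,1,\dots$, while $\Phi_{t+1}\ge\Phi_*$:
>
> 1. Assign the columns independently and uniformly to blocks $I_1,\dots,I_m$. Let $V=\mathrm{span}(\hat g_1,\dots,\hat g_k)$ and $W=\bigoplus_\ell V_{I_\ell}$.
> 2. For each sample of a fresh batch, let $r_\ell\in\mathbb R^D$ be the residual of $Y_{I_\ell\cap M}$ after projection onto $V_{I_\ell\cap M}$. Let $\hat K$ be the batch average of $\sum_{\ell\ne\ell'}r_\ell r_{\ell'}^\top$.
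> 3. Let $U$ be spanned by $W$ and the top $\min(D,\lceil1/\beta\rceil)$ eigenvectors of $\hat K$.
> 4. Guess a move. Either keep $\hat g$, or choose $c$ and replace $\hat g_c$ by the projection of $\hat g_c+y$ onto $\mathcal B_c$. Here $y$ ranges over a $\sqrt{\omega\Phi_t/v_c}$-net of the ball of radius $\sqrt{\Phi_t/v_c}$ in $U$.

All branches share the batch of round $t$. These two algorithms locate the components to accuracy about $(d/n)^{1/4}$. Linearizing around such estimates leaves a remainder of order $\sqrt{d/n}$, so a convex fit can finish the job.

> **Algorithm 3: Mixture learner**
>
> 1. Run Algorithms 1 and 2 on every panel. Guess one output per panel, and clip the resulting $\hat g_c(j,z,s)$ to $[\gamma_0,1]$.
> 2. The blanket log-odds $\log[g_c(j,z,s)/g_c(j,z,1)]$ are a known linear function $\mathcal D\theta_c$. Fit $\hat\theta_c$ to the estimated log-odds by least squares.
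> 3. Guess a set $\mathcal H\subseteq[k]$ of heavy components, and weights $\tilde w_c\in\{1/n,\dots,1\}$ for them. Convert each $\hat\theta_c$, $c\in\mathcal H$, to a network $Q_c$ by (4).
> 4. Build the statistic $\chi$ of Section 5.3 and solve (5) on a fresh batch. Add the normalized mixture $\sum_{c\in\mathcal H}\tilde w_cQ_c^{\hat\delta_c}$ to the list.
> 5. Select from the list by a Scheffé tournament.

Integrals against known networks are computed by simulation and use no samples from $P$. Appendix A discusses the required precision.

## 5 Theoretical Guarantees

Section 5.1 bounds the error in the profiles, Section 5.2 transfers the bound to networks, and Section 5.3 improves the rate. We assume $n\ge\max(C\Lambda,dL)$ throughout. Omitted proofs are in Appendix B.

### 5.1 Accuracy of Profile Identification

Fix a panel. Consider the guess $v$ that satisfies $w_c\le v_c\le w_c+1/n$ for all $c$.

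**Lemma 5.1.** With probability at least $1-n^{-2}$, some branch of Algorithm 1 has $g_c\in\mathcal B_c$ for every $c$.

*Proof.* Let $\psi_a=(\sqrt{w_c}\,g_{ca})_{c\le k}$. Take $H'$ to be a barycentric spanner of all the $\psi_a$, and $H$ to be one of those outside $H'$ (Theorem A.1).

Fix a target $a$, and put $S=H\cup H'\cup\{a\}$. The matrix $\Omega=\mathrm{diag}(\Pr(S\subseteq M\mid c))$ satisfies $\Omega\succeq\lambda^{2k+1}I$. For $i\in H\cup\{a\}$ and $h'\in H'$, conditional independence gives
$$\mathbb E\big[\mathbf 1[S\subseteq M]\,Y_iY_{h'}\big]=\psi_i^\top\Omega\,\psi_{h'} .$$
By Hoeffding's inequality, all the corresponding empirical averages are accurate to $\xi=C\sqrt{L/n}$ with the stated probability.

The spanner coefficients of $\psi_a$ over $H$ are feasible in step 2, and their objective value is at most $(k+1)\xi$. Hence $y=\psi_a-\sum_h\hat\alpha_h\psi_h$ satisfies $|y^\top\Omega\psi_{h'}|\le2(k+1)\xi$ for all $h'\in H'$. The vector $y$ is also a combination of the $\psi_{h'}$ with coefficients of magnitude at most $k+1$. Therefore
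$$\lambda^{2k+1}\|y\|^2\le y^\top\Omega y\le2k(k+1)^2\xi .$$
Rounding the donor profiles to the grid changes each prediction by at most $k/n$, and clipping cannot increase the error. Replacing $w_c$ by $v_c$ adds at most $1/n$ to each weighted squared error. ∎

The next lemma shows that masking cannot hide a residual.

**Lemma 5.2.** Let $I\subseteq[D]$, let $e\in\mathbb R^D$, and let $V$ be a subspace of dimension at most $k$. For every $c$,
$$\mathbb E\big[\mathrm{dist}^2(e_{I\cap M},V_{I\cap M})\mid c\big]\ge\kappa\,\mathrm{dist}^2(e_I,V_I).$$

*Proof.* Let the columns of $F$ be an orthonormal basis of $V_I$, and let $J=[F\ \ e_I]$. A subscript $M$ keeps the rows in $M$. Since $F_M^\top F_M$ is at most the identity,
$$\det(J_M^\top J_M)=\det(F_M^\top F_M)\,\mathrm{dist}^2(e_{I\cap M},V_{I\cap M})\le\mathrm{dist}^2(e_{I\cap M},V_{I\cap M}).$$
By Cauchy–Binet, the left side is the sum of the squared maximal minors of $J$ whose rows lie in $M$. Each minor uses at most $k+1$ rows, so it is present with probability at least $\kappa$. The sum of all of them is $\det(J^\top J)=\mathrm{dist}^2(e_I,V_I)$. ∎

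Write $e_c=g_c-\hat g_c$ and $\Phi=\sum_cv_c\|e_c\|^2$. Let $\star$ index the largest term of $\Phi$.

**Lemma 5.3.** Suppose that $g_c,\hat g_c\in\mathcal B_c$ for all $c$, and that $\Phi\ge\Phi_*$. With probability at least $1-n^{-2}$, a round of Algorithm 2 gives $\|\Pi_Ue_\star\|^2\ge(\beta/2)\|e_\star\|^2$.

*Proof.* Let $u=e_\star/\|e_\star\|$. Since $v_\star D\ge\Phi/k\ge 2D/n$, we have $w_\star\ge v_\star/2$.

The boxes give $u_a^2\le4k\sigma/\Phi$ for every $a$. By Hoeffding's inequality, the random partition satisfies $\max_\ell\|u_{I_\ell}\|^2\le2/m$, except with probability $m\exp(-\Phi/(2km^2\sigma))\le n^{-3}$. Fix such a partition. We may assume $\mathrm{dist}^2(u,W)\ge1/2$, since otherwise the claim follows from $W\subseteq U$.

*Signal.* Given $(c,M)$, the $r_\ell$ are independent. Because $\hat g_c\in V$, the conditional mean $\rho_\ell$ of $r_\ell$ is the residual of $(e_c)_{I_\ell\cap M}$ against $V_{I_\ell\cap M}$. Put $\rho=\sum_\ell\rho_\ell$ and $K^+=\mathbb E\rho\rho^\top$. Then
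$$K:=\mathbb E\hat K=K^+-\sum_\ell\mathbb E\rho_\ell\rho_\ell^\top\preceq K^+,\qquad \mathrm{tr}\,K^+\le\Phi. \tag{1}$$

When $c=\star$, we have $\langle e_\star,\rho\rangle=\sum_\ell\|\rho_\ell\|^2$. By Lemma 5.2, its conditional mean is at least $\kappa\|e_\star\|^2/2$. Jensen's inequality gives
$$u^\top K^+u\ge w_\star\kappa^2\|e_\star\|^2/4\ge8\beta\Phi .$$
Also, $\sum_\ell\mathbb E\langle u,\rho_\ell\rangle^2\le2\Phi/m\le4\beta\Phi$. Thus $u^\top Ku\ge4\beta\Phi$.

*Noise.* Let $r=\sum_\ell r_\ell$ and $Z=rr^\top-\sum_\ell r_\ell r_\ell^\top$. Since $\|r\|^2\le D$ and the blocks are disjoint,
$$\|Z\|\le D,\qquad Z^2\preceq2D\Big(rr^\top+\sum_\ell r_\ell r_\ell^\top\Big).$$
The conditional covariance of $r$ has norm at most one, so $\|\mathbb EZ^2\|\le4D(1+\Phi)$. By Theorem A.2, except with probability $n^{-3}$,
$$\|\hat K-K\|\le C\sqrt{D(1+\Phi)L/n}+CDL/n\le\beta\Phi .$$
The last step uses $DL\le n$ and $\Phi\ge\Phi_*$.

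*Conclusion.* By (1) and Weyl's inequality, all eigenvalues of $\hat K$ are at most $2\Phi$, and those after the first $\lceil1/\beta\rceil$ are at most $2\beta\Phi$. Therefore
$$3\beta\Phi\le u^\top\hat Ku\le2\Phi\|\Pi_Uu\|^2+2\beta\Phi ,$$
which proves the claim. ∎

**Theorem 5.4.** Algorithms 1 and 2 use $O(nL)$ samples and time $n^{O(1)}$. With probability at least $1-1/n$, one of their $n^{O(1)}$ outputs satisfies
$$\sum_cw_c\|\hat g_c-g_c\|^2\le CL^{3/2}\sqrt{D/n}.$$

*Proof.* Starting from the branch in Lemma 5.1, we follow a path on which $\Phi\le\Phi_t$ in round $t$. This holds initially.

If $\Phi\le\Phi_{t+1}$, keep $\hat g$. Otherwise Lemma 5.3 applies, because the batch and the partition are independent of the path so far. Update component $\star$ by the net point closest to $\Pi_Ue_\star$. By Pythagoras, the new potential is at most
$$(1-\beta/(2k))\Phi+\omega\Phi_t\le\Phi_{t+1},$$
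and projection onto $\mathcal B_\star$ cannot increase it. At termination, $\Phi\le2\Phi_*$.

There are $O(L)$ rounds. Each has $O(1)$ moves because $\dim U=O(1)$, so the tree of guesses has size $n^{O(1)}$. ∎

### 5.2 Effects of Bounded Influence

So far we have not used (A2). It enters when local estimates are converted into a global distribution. We first compare natural parameters with local differences.

**Lemma 5.5.** For any matrix $J$, the function $f=JT$ satisfies $\|J\|_F^2/C\le\sum_j(\partial_jf)^2\le C\|J\|_F^2$.

Since $\partial_j\langle\theta,T\rangle\le2\max_{z,s}|(\mathcal D\theta)_{j,z,s}|$, the lemma gives $\|\theta\|\le C\|\mathcal D\theta\|$. The logarithm is $C$-Lipschitz on $[\gamma_0,1]$. By Lemma 3.2 and Theorem 5.4, with probability $1-O(1/n)$ some branch of Algorithm 3 therefore has
$$\sum_cw_c\|\hat\theta_c-\theta_c\|^2\le\eta:=CL^{3/2}\sqrt{d/n}. \tag{2}$$

The next lemma is a standard coupling argument; compare Kontorovich and Ramanan (2008).

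**Lemma 5.6.** Let $Q$ be a network with influence matrix $A$, and put $\Gamma=(I-A)^{-1}$. Fix the coordinates before $j$. Let $\mathbb E_s$ set $X_j=s$ and draw the later coordinates from $Q$. Then, for real-valued $f$,
$$|\mathbb E_sf-\mathbb E_{s'}f|\le\sum_{i\ge j}\Gamma(j,i)\,\partial_if. \tag{3}$$
If $\|\Gamma\|\le2\Lambda$, then for all $\theta$ and all distributions $P'$,
$$\log\mathbb E_Qe^{\langle\theta,T-\mathbb E_QT\rangle}\le C\Lambda^2\|\theta\|^2,\qquad\|\mathbb E_{P'}T-\mathbb E_QT\|^2\le C\Lambda^2\,\mathrm{KL}(P'\|Q).$$

We convert $\hat\theta_c$ to tables $q_j=q_{cj}$ in the order $j=d,\dots,1$:
$$q_j(s\mid\pi)\ \propto\ \exp\ \mathbb E\Big[\langle\hat\theta_c,T(X)\rangle-\sum_{i>j}\log q_i(X_i\mid X_{\mathrm{pa}(i)})\Big]. \tag{4}$$
In this expectation, $X_{\mathrm{pa}(j)}=\pi$, the other coordinates before $j$ equal $1$, and $X_j=s$. Later coordinates are drawn from the tables already built. We compute the expectation to accuracy $1/(2nd)$.

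Let $\epsilon_j$ be the largest oscillation in $s$ of $\log[q_j(s\mid\pi)/p_{cj}(s\mid\pi)]$, over all $\pi$.

**Lemma 5.7.** If $\|\hat\theta_c-\theta_c\|\le1/(C\Lambda^2)$ for a sufficiently large $C$, then
$$\|\epsilon\|\le\min\{1,\ C\Lambda\|\hat\theta_c-\theta_c\|+4/n\}.$$
Moreover, the resulting network $Q_c$ satisfies (A1) with $\gamma/3$ and (A2) with $2\Lambda$, and $\mathrm{KL}(Q_c\|P_c)\le1$.

Set $\tau=C_0\Lambda^4\eta$ for a large constant $C_0$, and suppose $\tau\le1/(2k)$. From now on we follow the branch on which (2) holds,
$$\mathcal H=\{c:w_c\ge\tau\},\qquad\text{and}\qquad w_c-1/n\le\tilde w_c\le w_c\quad(c\in\mathcal H).$$
By (2), Lemma 5.7 applies to every heavy component. The remaining *light* components have total weight at most $k\tau$.

### 5.3 Improvement to the Nearly Optimal Rate

A *perturbation* of a network $Q$ with tables $q_j$ is a collection of functions $\delta_j(s,\pi)$ with $\sum_sq_j(s\mid\pi)\delta_j(s,\pi)=0$. Put $\|\delta\|^2=\sum_j\max|\delta_j|^2$. If $\|\delta\|\le1$, the tables $q_j(1+\delta_j)$ define a network $Q^\delta$.

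**Lemma 5.8.** If $\|\delta\|\le1$, then $\|Q^\delta-Q(1+\sum_j\delta_j)\|_1\le2\|\delta\|^2$.

*Proof.* Under $Q$, the process $Z_j=\prod_{i\le j}(1+\delta_i)$ is a martingale with $\mathbb E(Z_j-1)^2\le e^{\|\delta\|^2}-1\le2\|\delta\|^2$. The remainder has density $\sum_j(Z_{j-1}-1)\delta_j$ with respect to $Q$. These terms are orthogonal, so the second moment of the sum is at most $2\|\delta\|^4$. ∎

Let $\mathcal K$ be the convex set of tuples $(\delta_c)_{c\in\mathcal H}$ of perturbations of the $Q_c$ with $\|\delta_c\|^2\le\min(1,\tau/\tilde w_c)$. The true perturbation $\delta^*_{cj}=p_{cj}/q_{cj}-1$ satisfies $|\delta^*_{cj}|\le2\epsilon_j$. It lies in $\mathcal K$ by (2) and Lemma 5.7. On a fresh batch $X^{(1)},\dots,X^{(n)}$, we solve the convex program
$$\hat\delta\in\arg\min_{\delta\in\mathcal K}\Big\|\frac1n\sum_{i=1}^n\chi(X^{(i)})-\int\chi\,dP_\delta\Big\|,\qquad P_\delta=\sum_{c\in\mathcal H}\tilde w_cQ_c\Big(1+\sum_j\delta_{cj}\Big). \tag{5}$$

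The statistic $\chi$ must detect differences between the $P_\delta$ even when components nearly coincide. It must also be insensitive to the light components. We construct it in four steps. Let $\bar Q=\sum_{c\in\mathcal H}Q_c$ and $\hat\mu_c=\mathbb E_{Q_c}T$. Let $\Pi$ be the projection orthogonal to all the $\hat\mu_c$. We interpret $0/\|0\|$ as $0$.

1. **Normalize the memberships.** Apply Theorem A.4 to $y=(Q_c/\bar Q)_{c\in\mathcal H}$ and the measure $\bar Q$, obtaining $\zeta$. Put $h=\zeta/\|\zeta\|$ and $R=\|\zeta\|\bar Q$. Then $\int hh^\top dR\succeq I/2$, the mass of $R$ is at most $2k$, and $R\le n^C\bar Q$.

2. **Threshold.** Diagonalize $\Sigma=\int(h\otimes\Pi T)(h\otimes\Pi T)^\top dR$ on $\mathbb R^{\dim h}\otimes\mathrm{range}(\Pi)$. Keep the eigenvectors with eigenvalue at least $1/C_1$, where $C_1$ is given by Lemma 5.9. Let $\chi_1$ list the coordinates of $h\otimes\Pi T$ along them, scaled to be orthonormal in $L_2(R)$.

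3. **Treat the remaining directions.** Let $\varphi_0$ list the discarded coordinates, the entries of $h$, and the at most $k^2$ coordinates of $h\otimes(I-\Pi)T$ in an orthonormal basis. Put $\varphi=\varphi_0-(\int\varphi_0\chi_1^\top dR)\chi_1$. Apply Theorem A.4 to $\varphi$ and $R$, obtaining $\zeta'$. Set $\chi_2=\zeta'/\|\zeta'\|$.

4. **Select samples near a center.** Let $E$ be spanned by the natural parameters of the heavy $Q_c$ and by the light $\hat\theta_c$. Define
$$\mathcal C=\Big\{x:\min_{c\in\mathcal H}\|\Pi_E(T(x)-\hat\mu_c)\|\le C\Lambda\sqrt L\Big\},\qquad\chi=\mathbf 1_{\mathcal C}\cdot(\chi_1,\chi_2).$$

By construction, $\|\chi\|^2\le Cd$. Since $\dim E\le k$, Lemma 5.6 gives $\bar Q(\mathcal C^c)\le n^{-3}$.

**Lemma 5.9.** There is a constant $C_1$ such that $\Sigma$ has only $O(L)$ eigenvalues below $1/C_1$. Hence $\dim\varphi=O(L)$.

**Lemma 5.10.** For $\delta,\delta'\in\mathcal K$, the difference $F=P_\delta-P_{\delta'}$ satisfies $\|F\|_1\le C\sqrt L\,\|\int\chi\,dF\|+1/n$.

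**Lemma 5.11.** We have $\|P-P_{\delta^*}\|_1\le C\tau$ and $\|\int\chi\,d(P-P_{\delta^*})\|\le C\Lambda^2\sqrt L\,\tau$.

We can now prove the main result.

**Theorem 5.12.** Let $P$ be any mixture of $k$ networks on $G$ satisfying (A1) and (A2), and let $\varepsilon\in(0,1)$. Algorithm 3 uses at most
$$C\Lambda^{12}\,\frac d{\varepsilon^2}\,\log^6\frac{2d\Lambda}\varepsilon$$
samples and runs in time $(2d\Lambda/\varepsilon)^C$. With probability at least $0.9$, it returns a mixture $\hat P$ of at most $k$ networks on $G$ with $\mathrm{TV}(\hat P,P)\le\varepsilon$.

*Proof.* Take $n=\lceil C\Lambda^{12}d\,\varepsilon^{-2}\log^5(2d\Lambda/\varepsilon)\rceil$ with $C$ large. This meets the standing conditions on $n$ and $\tau$.

The batch in (5) is independent of $\chi$. By Markov's inequality, its average is within $C\sqrt{d/n}$ of $\int\chi\,dP$ with probability at least $0.99$. Lemma 5.11 then bounds the objective at $\delta^*$, and hence at $\hat\delta$, by $C\Lambda^2\sqrt L\,\tau$. Lemma 5.10 gives
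$$\|P_{\hat\delta}-P_{\delta^*}\|_1\le C\Lambda^2L\tau .$$

By Lemma 5.8 and the definition of $\mathcal K$, the measure $\sum_c\tilde w_cQ_c^{\hat\delta_c}$ is within $2k\tau$ of $P_{\hat\delta}$. Normalizing its weights costs a further $C\tau$. The list therefore contains a mixture whose distance from $P$ is at most
$$C\Lambda^2L\tau\le C\Lambda^6L^{5/2}\sqrt{d/n}\le\varepsilon/20 .$$

The list has size $n^{O(1)}$, so Theorem A.5 selects an $\varepsilon$-accurate member from $O(L/\varepsilon^2)$ further samples. In total we use $O(nL)$ samples, and the failure probability is at most $0.02+O(1/n)$. ∎

**Corollary 5.13.** Fix $k,b,\gamma$. Mixtures of $k$ time-inhomogeneous Markov chains on $[b]^d$, with initial and transition probabilities at least $\gamma$, are properly learnable in polynomial time from $O(d\varepsilon^{-2}\log^6(2d/\varepsilon))$ samples.

For fixed $\gamma<1/b$, the dependence on $d$ and $\varepsilon$ is optimal up to logarithms. The class contains all product distributions with marginals close to uniform, and learning those requires $\Omega(d/\varepsilon^2)$ samples (see Canonne et al., 2017).

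## 6 Necessity of Positivity

The exhaustive-search bound $\tilde O(kd/\varepsilon^2)$ does not need (A1). We show that the polynomial-time bound does, under the following hypothesis.

**Hypothesis 6.1 (Noisy $t$-XOR).** Fix $t\ge3$ and $\nu>0$. Draw secrets $z^1,\dots,z^t\in\{\pm1\}^N$ uniformly. A sample consists of uniform indices $i_1,\dots,i_t\in[N]$ and a sign $y$ with conditional mean $\frac12\prod_\ell z^\ell_{i_\ell}$. No polynomial-time algorithm distinguishes, with constant advantage, $O(N^{t/2-\nu})$ such samples from samples in which $y$ is uniform.

This is the $t$-partite form of the planted XOR assumption. Feldman, Perkins and Vempala (2018) give statistical-query evidence for the exponent $t/2$.

**Theorem 6.2.** Assume Hypothesis 6.1, and fix $t\ge3$ and $\nu>0$. No polynomial-time algorithm learns all mixtures of $2^t$ three-state Markov chains of length $d$ to error $0.01$, with probability $0.9$, from $O(d^{t/2-\nu})$ samples. This holds even if the output may be any efficiently evaluable distribution.

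*Proof.* We may assume $\nu<t/2$. Let $d=tN$. Encode $(i_\ell,a_\ell)_{\ell\le t}$, with $a_\ell\in\{\pm1\}$, as $t$ segments of length $N$. Segment $\ell$ equals $0$ before position $i_\ell$, and equals $a_\ell$ from that position on.

Give type $c\in\{\pm1\}^t$ the weight $2^{-t}(1+\frac12\prod_\ell c_\ell)$. Under type $c$, draw the indices uniformly and set $a_\ell=c_\ell z^\ell_{i_\ell}$. This is a Markov chain. Each segment starts afresh from $0$, jumps at position $i$ to $c_\ell z_i^\ell$ with probability $1/(N-i+1)$, and then stays there. Call the mixture $P$.

Given an XOR sample, draw $a$ uniformly subject to $\prod_\ell a_\ell=y$, and encode it. Planted samples then have law $P$. Null samples have the uniform law $P_0$ on encodings, and $\mathrm{TV}(P,P_0)=1/4$.

Run the learner for its allotted time, and let $S=\{x:\hat P(x)>P_0(x)\}$. If the data are planted and the learner succeeds, then
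$$P(S)-P_0(S)\ge\mathrm{TV}(\hat P,P_0)-0.01\ge0.23 .$$
If the data are null, fresh samples fall in $S$ with probability exactly $P_0(S)$. Comparing a constant number of fresh samples with simulated samples from $P_0$ distinguishes the two cases. ∎

## 7 Discussion and Future Work

For mixtures of a fixed number of Markov chains with transitions bounded away from zero, computational efficiency costs only logarithmic factors in sample size. Without positivity, Theorem 6.2 gives a conditional polynomial gap whose exponent grows with $k$. Theorem 5.4 uses only Definition 3.1, so it also applies to latent class data whose missingness depends on the hidden class.

The result has limitations. The constants, including the exponent of the running time, grow exponentially with $k$, and we do not claim that the algorithm is practical. The power of $\Lambda$ has not been optimized. We do not know whether (A2) can be removed for general bounded-degree networks, or how many samples an efficient learner needs when $G$ is unknown.

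## Appendix A: Tools from Prior Work

**Theorem A.1 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** Every finite subset of $\mathbb R^k$ contains at most $k$ vectors that span all its members with coefficients in $[-1,1]$.

**Theorem A.2 (Matrix Bernstein; Tropp, 2012).** Let $Z_1,\dots,Z_n$ be independent copies of a symmetric $D\times D$ matrix $Z$ with $\|Z\|\le B$ and $\|\mathbb EZ^2\|\le v$. With probability at least $1-2De^{-t}$, their average is within $C(\sqrt{vt/n}+Bt/n)$ of $\mathbb EZ$ in spectral norm.

**Theorem A.3 (Talagrand, 1995).** Let $Z$ consist of independent vector blocks, each supported on a set of diameter at most $2$. If $f$ is convex and $1$-Lipschitz, then $\Pr(|f(Z)-\mathrm{med}\,f(Z)|\ge t)\le4e^{-t^2/16}$.

**Theorem A.4 (Lewis position; Lewis, 1978; Cohen and Peng, 2015).** Let $\nu$ have mass at most $C$ and a computable density at most $n^C$ with respect to a distribution that can be sampled. Let $\varphi$ be a computable $\mathbb R^s$-valued function with $s\le n$ and $\|\varphi\|\le n^C$. For any constant $a$, one can compute in randomized polynomial time matrices $B,B'$ of norm $n^{O(1)}$ such that $\zeta=B\varphi$ has dimension at most $s$ and
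$$\tfrac12I\preceq\int\frac{\zeta\zeta^\top}{\|\zeta\|}\,d\nu\preceq2I,\qquad\int\|\varphi-B'\zeta\|\,d\nu\le n^{-a}.$$

To obtain this form, first discard the eigendirections of $\int\varphi\varphi^\top d\nu$ with eigenvalue below $n^{-2a-2}$. Cauchy–Schwarz bounds the discarded part by $n^{-a}$. On the retained space, let $B$ be the $\ell_1$ Lewis change of basis, computed on a simulated sample, and let $B'=B^{-1}$.

For the norm bounds, note that $\int|\langle u,\varphi\rangle|\,d\nu$ lies between $n^{-O(1)}\|u\|$ and $n^{O(1)}\|u\|$ on the retained space. The first display places $\int|\langle u,\zeta\rangle|\,d\nu$ between $\|u\|/2$ and $2\sqrt s\,\|u\|$.

**Theorem A.5 (Scheffé tournament; Devroye and Lugosi, 2001).** Suppose $N$ candidate distributions can be sampled and evaluated efficiently. From $O(\varepsilon^{-2}\log(2N))$ samples of $P$, in time polynomial in $N$ and $1/\varepsilon$, one can select a candidate whose total variation error is at most nine times the smallest error plus $\varepsilon/2$, with probability at least $0.99$.

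**Numerical precision.** On the branch we analyze, all simulated integrands and all coefficient matrices are bounded by $n^{O(1)}$. By Hoeffding's inequality, polynomially many simulated draws give any required accuracy $n^{-a}$, with total failure probability at most $1/n$. In Theorem A.4 the accuracy holds uniformly in $B$ by a net, because $\zeta\zeta^\top/\|\zeta\|$ is Lipschitz in $\zeta$. We write the proofs for Section 5.3 with exact integrals and an exact solution of (5). Taking $a$ large makes the resulting discrepancies smaller than the additive terms already present.

## Appendix B: Omitted Proofs from Section 5

### B.1 Proof of Lemma 5.5

Let $J^{(j)}$ consist of the columns of $J$ indexed by $\alpha$ with $\alpha_j\ne0$. There are $O(1)$ such columns, so $\partial_jf\le C\|J^{(j)}\|_F$.

Conversely, subtract from $f$ its uniform average over $x_j$. The result has norm at most $\partial_jf$ everywhere, and its mean square under the uniform law is $\|J^{(j)}\|_F^2$. Every column appears in between $1$ and $\Delta+1$ of the $J^{(j)}$. Summing over $j$ proves both bounds. ∎

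### B.2 Proof of Lemma 5.6

Couple the two runs by using an optimal coupling at each node in turn. Let $D_i$ be the probability that they disagree at $i$. Then $D_i=0$ for $i<j$, $D_j\le1$, and $D_i\le\sum_lD_lA(l,i)$ for $i>j$. Since $\Gamma=\sum_{t\ge0}A^t$, induction gives $D_i\le\Gamma(j,i)$. This proves (3).

By (3), the $j$th increment of the Doob martingale of $f$ has conditional range at most $(\Gamma\,\partial f)_j$. Hoeffding's lemma gives
$$\log\mathbb Ee^{f-\mathbb Ef}\le\|\Gamma\,\partial f\|^2/8 .$$
Taking $f=\langle\theta,T\rangle$ and using Lemma 5.5 proves the second claim.

The Donsker–Varadhan inequality now gives
$$\langle\theta,\mathbb E_{P'}T-\mathbb E_QT\rangle\le\mathrm{KL}(P'\|Q)+C\Lambda^2\|\theta\|^2 .$$
Optimizing over $\theta$ proves the third claim. ∎

### B.3 Proof of Lemma 5.7

We drop the index $c$. Let $f=\langle\hat\theta-\theta,T\rangle$ and $\bar\epsilon=4\Lambda\|\partial f\|+4/n$. By Lemma 5.5 and the hypothesis, $\Lambda\Delta\bar\epsilon\le1$.

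Write $K_i(\pi)=\mathrm{KL}(q_i(\cdot\mid\pi)\|p_i(\cdot\mid\pi))$. Along the exponential interpolation from $p_i$ to $q_i$, the log-ratio has variance at most $\epsilon_i^2/4$. Integrating gives $0\le K_i\le\epsilon_i^2/8$. By Pinsker's inequality, corresponding rows of $p_i$ and $q_i$ are within $\epsilon_i/4$ in total variation.

Since $\langle\hat\theta,T\rangle=\log P+f+\text{const}$, the expectation in (4) equals
$$\log p_j(s\mid\pi)+\mathbb E_s\Big[f(X)-\sum_{i>j}K_i(X_{\mathrm{pa}(i)})\Big]$$
plus a term that does not depend on $s$.

We show $\|\epsilon_{\ge j}\|\le\bar\epsilon$ by backward induction on $j$. Assume $\|\epsilon_{>j}\|\le\bar\epsilon$. Let $A'$ be the influence matrix of the network that uses $q_i$ for $i>j$ and $p_i$ otherwise. Entrywise, $A'\le A+A''$, where $A''$ equals $\bar\epsilon/2$ on the edges of $G$ and zero elsewhere. We have $\|A''\|\le\Delta\bar\epsilon/2\le1/(2\Lambda)$. All these matrices are nonnegative and strictly triangular, so $\Gamma'=(I-A')^{-1}$ satisfies
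$$\|\Gamma'\|\le\|(I-A-A'')^{-1}\|\le2\Lambda .$$

For every $l\ge j$, inequality (3) gives
$$\epsilon_l\le\sum_{i\ge l}\Gamma'(l,i)\Big(\partial_if+\frac18\sum_{i':\,i\in\mathrm{pa}(i')}\epsilon_{i'}^2\Big)+\frac1{nd}.$$
Only indices $i'>j$ occur on the right. Taking Euclidean norms,
$$\|\epsilon_{\ge j}\|\le2\Lambda\big(\|\partial f\|+\Delta\bar\epsilon^2/8\big)+1/n\le\bar\epsilon .$$
This closes the induction.

The same comparison, with every table replaced, gives (A2) for $Q$. Each log-ratio has zero between its minimum and its maximum, so $|\log(q_j/p_j)|\le\epsilon_j\le1$. This gives (A1). Finally, $\mathrm{KL}(Q\|P)\le\|\epsilon\|^2/8$ by the chain rule. ∎

### B.4 Proof of Lemma 5.9

We first prove a small-ball bound. For every heavy $c$ and every matrix $J$ with $\|J\|\le1$,
$$Q_c\big(\|JT\|^2\le\|J\|_F^2/C_2\big)\le C\exp(-\|J\|_F^2/C). \tag{6}$$

Put $f=JT$. Each $\partial_jf$ is at most $C$. By Lemma 5.5, some color class $I$ has $\sum_{j\in I}(\partial_jf)^2\ge\|J\|_F^2/C$. The change in $f$ caused by changing $x_j$ depends only on the two symbols and on $x_{N(j)}$. For each $j\in I$, choose a blanket value at which $\partial_jf$ is attained. Call $j$ *active* when its blanket takes that value.

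Under $Q_c$, each variable takes each value with probability at least $\gamma_1=(\gamma/3)^{\Delta+1}$, given any set of other variables. The blankets in $I$ are disjoint, so the activity indicators dominate independent Bernoulli$(\gamma_1^\Delta)$ variables. A Chernoff bound gives
$$\sum_{j\text{ active}}(\partial_jf)^2\ge\|J\|_F^2/C,$$
except with probability $\exp(-\|J\|_F^2/C)$.

Condition on the variables outside $I$, and suppose this inequality holds. The variables in $I$ are now independent, and each coordinate of $T$ depends on at most one of them. Thus $f=f_0+J'Z$, where $Z$ lists their one-hot encodings and $\|J'\|\le C$. Adding variances gives
$$\mathbb E\|f\|^2\ge\gamma_1^2\sum_{j\text{ active}}(\partial_jf)^2\ge\|J\|_F^2/C .$$
By Theorem A.3, $\|f\|$ has sub-Gaussian tails of constant scale about its median. The median is therefore within $C$ of $(\mathbb E\|f\|^2)^{1/2}$. This proves (6) when $\|J\|_F$ exceeds a constant, and (6) is trivial otherwise.

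Now let $\Theta_1,\dots,\Theta_s$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues below $1/(4C_2)$. View each as a matrix with $\dim h$ rows, all lying in $\mathrm{range}(\Pi)$. For a unit vector $u$, let $J_u$ have rows $u^\top\Theta_1,\dots,u^\top\Theta_s$. Bessel's inequality gives $\|J_u\|\le1$. Also, $\|J_u\|_F^2=u^\top\Xi u$, where $\Xi=\sum_i\Theta_i\Theta_i^\top$ has trace $s\le Cd$.

Fix a constant $a$. By (6), the inequality
$$\|J_uT\|^2\ge u^\top\Xi u/C_2-C_aL \tag{7}$$
fails on a set of $\bar Q$-measure at most $n^{-a}$, for a suitable constant $C_a$. Both sides are $Cd$-Lipschitz in $u$. Take a union bound over an $n^{-2}$-net of the sphere and use $R\le n^C\bar Q$. For large $a$, after increasing $C_a$, inequality (7) holds for all unit $u$ simultaneously, outside a set of $R$-measure at most $n^{-2}$.

Substitute $u=h(x)$ and integrate against $R$:
$$\frac s{4C_2}\ge\int\|J_hT\|^2dR\ge\frac1{C_2}\,\mathrm{tr}\Big(\Xi\int hh^\top dR\Big)-CL\ge\frac s{2C_2}-CL .$$
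Hence $s=O(L)$, and we may take $C_1=4C_2$. ∎

### B.5 Proof of Lemma 5.10

Write $F=\bar Q\,\langle y,\ell\rangle$, where $\ell_c=\tilde w_c\sum_j(\delta_{cj}-\delta'_{cj})$. Each $\ell_c$ is bounded by $2\sqrt d$ and lies in the span of $1$ and $T$. By Parseval's identity, its coefficient vector also has norm at most $2\sqrt d$.

Replace $y$ by its approximation from Theorem A.4. The density of the resulting measure with respect to $R$ is linear in $h\otimes(1,T)$, so that measure has the form
$$F'=R\,\big(\langle a_1,\chi_1\rangle+\langle a_2,\varphi\rangle\big),\qquad\|a_1\|,\|a_2\|\le n^{O(1)} .$$
Replace $\varphi$ in the same way, obtaining $F''=R\,(\langle a_1,\chi_1\rangle+\langle a_3,\zeta'\rangle)$. Choosing the two tolerances in this order, we ensure that each replacement costs at most $n^{-3}$ in $L_1$.

Let $t=\|\int\chi\,dF\|+Cn^{-2}$. Recall that $\|(\chi_1,\chi_2)\|\le C\sqrt d$, $|F|\le C\sqrt d\,\bar Q$ and $\bar Q(\mathcal C^c)\le n^{-3}$. Hence the integrals of $(\chi_1,\chi_2)$ against $F'$ and against $F''$ both have norm at most $t$.

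In $L_2(R)$, the entries of $\chi_1$ are orthonormal and orthogonal to those of $\varphi$. Thus $a_1=\int\chi_1\,dF'$. By Cauchy–Schwarz,
$$\|R\langle a_1,\chi_1\rangle\|_1\le\sqrt{2k}\,t .$$
Since $\|\chi_2\|\le1$, integrating $\chi_2$ against $F''$ gives
$$\frac{\|a_3\|}2\le\Big\|\int\frac{\zeta'\zeta'^\top}{\|\zeta'\|}\,dR\ a_3\Big\|\le t+\sqrt{2k}\,t .$$
Finally, $\|R\langle a_3,\zeta'\rangle\|_1\le2\sqrt{\dim\zeta'}\,\|a_3\|\le C\sqrt L\,t$ by Lemma 5.9. Adding the two parts proves the lemma. ∎

### B.6 Proof of Lemma 5.11

For heavy $c$, put $F_c=P_c-Q_c(1+\sum_j\delta^*_{cj})$. Then
$$P-P_{\delta^*}=\sum_{c\in\mathcal H}\tilde w_cF_c+\sum_{c\in\mathcal H}(w_c-\tilde w_c)P_c+\sum_{c\notin\mathcal H}w_cP_c .$$
Lemma 5.8 gives $\tilde w_c\|F_c\|_1\le2\tau$. The other two sums have mass at most $k/n$ and $k\tau$. This proves the first claim.

For the second claim, fix a unit vector $u$. Since $\|h\|\le1$ and the retained eigenvalues are at least $1/C_1$,
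$$|\langle u,\chi\rangle|\le\mathbf 1_{\mathcal C}\,(1+\|\Theta\Pi T\|) \tag{8}$$
for a fixed matrix $\Theta$ with at most $k$ rows and $\|\Theta\|_F\le C$. The middle sum contributes at most $C\sqrt d/n\le C\tau$. We bound the other two in turn.

*Heavy components.* We have $\Pi\hat\mu_c=0$. Lemmas 5.6 and 5.7 give $\|\Pi\mu_c\|\le\|\mu_c-\hat\mu_c\|\le C\Lambda$. By (8) and Lemma 5.6, $|\langle u,\chi\rangle|\le C\Lambda\sqrt L$ outside a set of probability at most $n^{-3}$ under each of $P_c$ and $Q_c$. Since $|F_c|\le P_c+(1+\sqrt d)Q_c$,
$$\tilde w_c\Big|\int\langle u,\chi\rangle\,dF_c\Big|\le C\Lambda\sqrt L\,\tau+Cdn^{-3}.$$

*Light components.* If $P_c(\mathcal C)\le n^{-3}$, the contribution is at most $C\sqrt d\,n^{-3}$. Otherwise, by Lemma 5.6, some $x\in\mathcal C$ also satisfies $\|\Pi_E(T(x)-\mu_c)\|\le C\Lambda\sqrt L$. Hence there is a heavy $c'$ for which $\bar\mu=\mu_c-\hat\mu_{c'}$ satisfies $\|\Pi_E\bar\mu\|\le C\Lambda\sqrt L$.

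Let $\bar\theta$ be $\theta_c$ minus the natural parameter of $Q_{c'}$. Its distance from $E$ is at most $r=\|\hat\theta_c-\theta_c\|$. Therefore
$$\mathcal J:=\mathrm{KL}(P_c\|Q_{c'})+\mathrm{KL}(Q_{c'}\|P_c)=\langle\bar\theta,\bar\mu\rangle\le C\Lambda\sqrt L\,\|\bar\theta\|+r\|\bar\mu\|. \tag{9}$$

Every parent configuration has probability at least $\gamma^\Delta$ under $P_c$. The chain rule, Pinsker's inequality, positivity of both networks and Lemma 5.5 give
$$\mathcal J\ge\frac1C\sum_j\max\big|\log(p_{cj}/q_{c'j})\big|^2\ge\frac{\|\bar\theta\|^2}C .$$
Lemma 5.6 gives $\|\bar\mu\|\le C\Lambda\sqrt{\mathcal J}$. Substituting both bounds in (9) yields $\sqrt{\mathcal J}\le C\Lambda(\sqrt L+r)$. Consequently,
$$\|\Pi\mu_c\|\le\|\bar\mu\|\le C\Lambda^2(\sqrt L+r).$$

By (8) and Lemma 5.6, this component contributes at most $C\Lambda^2w_c(\sqrt L+r)$. We have $w_c<\tau$, and (2) gives $w_cr\le\sqrt{w_c\eta}\le\tau$. Summing over components and taking the supremum over $u$ completes the proof. ∎
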